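\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Median and CDF Estimation with Comparison Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of estimating the median of an adversarial sequence in $[n+1]$ when each element is seen through one threshold comparison. Let $\eps$ be the target error and $M=\min\{n,1/\eps\}$. The optimal number of samples is $\Theta(M\log(2n/M)/\eps^2)$ against an oblivious adversary and $\Theta(M\log(n)/\eps^2)$ against an adaptive one. The first rate improves the upper bounds of Meister and Nietert and of Okoroafor, Gupta, Kleinberg and Goh, and the second shows that the two adversaries differ in power. With $k$ simultaneous comparisons per sample, for any $k$ between $2$ and a constant fraction of $M$, we show that both CDF and median estimation cost $\Theta(\log^2(M/k)\log(n)/(k\eps^2))$ against an adaptive adversary. We end with a nearly optimal algorithm for multivariate CDFs.
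\end{abstract}

\section{Introduction}

Suppose that a seller wants to know the median valuation of the customers who visited this year. Each customer saw one price and either bought or left. If valuations are independent draws from one distribution, the seller faces a noisy binary search and can concentrate the prices near the median. If valuations change over time, this is unsafe, since late customers can move the median to a region that was ignored while the early ones were present.

Meister and Nietert \cite{MN} introduced this problem and solved it by estimating the entire empirical CDF. The optimal cost of that larger task is now known \cite{OGKG}. We ask whether the median is really as hard as the CDF, and how both costs change when a sample can be compared with several thresholds.

\subsection{Problem Description}

In round $t$, an adversary picks $x_t\in[n+1]$ while the algorithm simultaneously picks at most $k$ thresholds in $[n]$. The algorithm learns $1(x_t\le q)$ for each chosen $q$. The model of \cite{MN} is $k=1$, and general $k$ was introduced in \cite{OGKG}. An \emph{oblivious} adversary fixes its sequence in advance, whereas an \emph{adaptive} one may use all earlier queries.

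Write $F_T(i)=\frac1T\sum_{t\le T}1(x_t\le i)$. A CDF estimate $\hat F$ is \emph{$\eps$-good} if $\|\hat F-F_T\|_\infty\le\eps$. A median estimate $\hat m\in[n+1]$ is \emph{$\eps$-good} if
\[
F_T(\hat m-1)\le \tfrac12+\eps\qquad\text{and}\qquad F_T(\hat m)\ge\tfrac12-\eps .
\]
An $\eps$-good $\hat F$, extended by $\hat F(n+1)=1$, yields the $\eps$-good median $\min\{i:\hat F(i)\ge1/2\}$.

The \emph{query complexity} of an algorithm is the least $T_0$ such that, at every horizon $T>T_0$ and against every adversary in the given class, its estimate is $\eps$-good with probability at least $3/4$. It counts rounds, also when $k>1$. Our algorithms are \emph{anytime}: they know $n$, $k$ and $\eps$ but not $T$. Our lower bounds apply even if $T$ is known. Throughout, $n\ge2$, $0<\eps\le1/2$, logarithms are natural, and
\[
M=\min\{n,1/\eps\},\qquad V_1=M,\qquad V_k=\frac{\log^2(2M/k)}{k}\quad(2\le k\le M).
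\]

\subsection{Summary of Contributions}

Our main result is the following list of optimal query complexities. The upper bounds hold for all $k\le M$. The lower bounds hold for $k\le c_0M$, where $c_0>0$ is an absolute constant. For $k=1$ this only asks that $n$ and $1/\eps$ exceed a constant.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllll}
\hline
Statistic & Budget & Adversary & Query complexity & Theorems\\
\hline
median & $k=1$ & oblivious & $\Theta(M\log(2n/M)/\eps^2)$ & \ref{thm:obl-ub}, \ref{thm:obl-lb}\\
median & $k=1$ & adaptive & $\Theta(M\log(n)/\eps^2)$ & \ref{thm:ub}, \ref{thm:lb}\\
median, CDF & $k\ge2$ & adaptive & $\Theta(\log^2(2M/k)\log(n)/(k\eps^2))$ & \ref{thm:ub}, \ref{thm:lb}\\
\hline
\end{tabular}
\end{center}

The best previous upper bound in both of the first two rows was $O(M\log(n)/\eps^2)$ \cite{MN,OGKG}. For $\eps=O(1/n)$, Meister and Nietert left a gap between $n/\eps^2$ and $n\log(n)/\eps^2$. Each end of that gap turns out to be the answer for one of the two adversaries. The third row answers, in the stated range, the question of \cite{OGKG} on the optimal complexity for a given budget $k$.

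Section~\ref{sec:adaptive} treats adaptive adversaries and Section~\ref{sec:oblivious} treats oblivious ones. In Section~\ref{sec:general}, we estimate the CDF of an adaptive sequence in any fixed dimension $d$ from $O(\log^{3d}(1/\eps)\log(n)/\eps^3)$ single comparisons.

\subsection{Related Work}

For i.i.d.\ samples, Karp and Kleinberg \cite{KK} find a median with $O(\log(n)/\eps^2)$ comparisons. Meister and Nietert \cite{MN} gave the adversarial upper bound $O(n\log(n)/\eps^2)$ for CDFs and medians. Their median lower bound pads the sequence with extreme values to turn any quantile into the median, and both of our lower bounds use this device.

The closest later work is by Okoroafor, Gupta, Kleinberg and Goh \cite{OGKG}. They estimate the CDF in $O(\log(n)/\eps^3)$ rounds with $k=1$, and deterministically in $O(\log(n)/\eps)$ rounds with $k$ of order $1/\eps$. They also show that the resulting CDF rate for $k=1$ is optimal. That lower bound uses i.i.d.\ samples, for which the median is much easier. From their algorithm we take the idea of placing exponential weights on thresholds, querying quantiles of those weights, and importance weighting the answers. We additionally let the weights control variance, and we extract a median without a uniformly accurate CDF.

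Dai, Lin and Slivkins \cite{DLS} showed that interval queries, which need two thresholds, lower the exponent of $1/\eps$ from three to two. Using a segment tree, they learn a distribution in L\'evy distance from $O(\log^4(2/\eps)/\eps^2)$ i.i.d.\ samples, and they also apply their machinery to pricing with adversarial values. The drop in exponent and the dyadic estimator should be credited to them. Our contribution for $k\ge2$ is the exact order in $n$, $\eps$ and $k$. Castiglioni, Lunghi and Marchesi \cite{CLM} learn a $d$-dimensional CDF on a grid of side $n$ from $\log^{O(d)}(n)/\eps^3$ i.i.d.\ samples with one comparison each, using a hierarchical family of boxes. Section~\ref{sec:general} removes the i.i.d.\ assumption and has a single factor of $\log n$.

Several other ingredients are borrowed. Adding confidence terms to exponential weights goes back to \cite{ACFS}, and our second-order correction is in the style of \cite{CMS}. An adaptive adversary that keeps shrinking a set of candidate thresholds appears in \cite{BY}. The logarithmic price of resolving many noisy bits at once is familiar from \cite{FRPU}. Our box decomposition is Bentley's multidimensional divide-and-conquer \cite{B}, applied to the weights.

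\section{Preliminaries}

We use two martingale inequalities. Freedman's inequality \cite{F} says that a sum of martingale differences, each at most $B$ in absolute value and with conditional variances summing to at most $v$, exceeds $\lambda$ with probability at most $\exp(-\lambda^2/(2v+2B\lambda/3))$. Ville's inequality says that a nonnegative supermartingale started at $\Psi_0$ ever reaches $\lambda$ with probability at most $\Psi_0/\lambda$.

We also need three lemmas, which are proved in Appendix~\ref{app:prelim}. The first shows that it is enough to be accurate on average over thresholds. Let $I$ be a finite set of thresholds and $y_x(i)=1(x\le i)$. A \emph{$V$-scheme} takes any probability vector $p$ on $I$, makes one round of randomized queries, and returns functions $b,z,r:I\to\mathbb R$. For every sample $x$, with expectations over the scheme's coins, we require:
\begin{itemize}
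\item[(S1)] $b$ does not depend on the coins, and $|y_x(i)-b(i)-\E z(i)|\le\E r(i)$ for all $i$;
\item[(S2)] $\sum_ip(i)\E r(i)\le\eps/4$;
\item[(S3)] $\sum_ip(i)\E[z(i)^2+r(i)^2]\le V$;
\item[(S4)] $|z(i)|,|r(i)|\le4V/\eps$ for all $i$.
\end{itemize}
Thus $b+z$ estimates $y_x$, and $r$ estimates a bound on its bias.

\begin{lemma}[Reduction to Average Accuracy]\label{lem:scheme}
Any $V$-scheme gives an anytime algorithm with the same query budget such that, against every adaptive adversary and for every $T$,
\[
\Pr\big[\|\hat F_T-F_T\|_\infty>\eps\big]\le3|I|\exp\big(-\eps^2T/(80V)\big).
\]
\end{lemma}

The second lemma supplies the thresholds that we query.

\begin{lemma}[Quantile Grid]\label{lem:grid}
For any probability vector $p$ on $[n]$ and integer $K\ge1$, there are integers $0=\gamma_0<\gamma_1\le\dots\le\gamma_K=n$ with the following properties. Each \emph{gap} $G_j=\{i:\gamma_{j-1}<i<\gamma_j\}$ has $p(G_j)\le2/K$ and $|G_j|<2n/K$. A point that occurs $\mu\ge1$ times among $\gamma_1,\dots,\gamma_K$ has mass at most $4\mu/K$.
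\end{lemma}

The third lemma is for lower bounds. The \emph{transcript} is the list of queries and answers. We describe a randomized algorithm by the conditional law of its next action given the transcript, which does not depend on the adversary. Call two adaptive adversaries \emph{twins} for $T$ rounds if each ends round $T$ holding a pair $(X,X')$ of length-$T$ sequences, the first having played $X$ and the second $X'$, and the joint law of the transcript, $X$ and $X'$ is the same for both. Let $C_X(i)$ count the entries of $X$ that are at most $i$.

\begin{lemma}[Reduction to Twins]\label{lem:twins}
Let $T>1/\eps$. Suppose that against every algorithm there are twins for $T$ rounds with
\[
\Pr\Big[\max_{i\in[n]}\big(C_X(i)-C_{X'}(i)\big)\ge5\eps T\Big]>\tfrac12 .
\]
Then median estimation against adaptive adversaries has query complexity at least $2T$.
\end{lemma}

\section{Online CDF and Median Estimation}\label{sec:adaptive}

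In this section the adversary is adaptive, and we show that CDFs and medians have the same complexity.

\subsection{Upper Bounds}

With one comparison, our scheme queries a random grid point. With two, it tests whether the sample lies in a random dyadic interval of the grid. With more, it splits the grid into $\Theta(k)$ blocks and runs that test in all of them. The case $k=1$ recovers the bounds of \cite{MN,OGKG}.

\begin{theorem}[Adaptive Upper Bound]\label{thm:ub}
For $1\le k\le M$, there is an anytime algorithm whose CDF and median estimates are $\eps$-good with probability at least $1-\delta$, against any adaptive adversary, whenever $T\ge CV_k\log(n/\delta)/\eps^2$. Here $C$ is an absolute constant.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:scheme}, it suffices to give an $O(V_k)$-scheme. Fix $p$ and $x$. Take the grid of Lemma~\ref{lem:grid} for a value $K\in[8M,16M]$ chosen below, and put $Y_j=1(x\le\gamma_j)$. We first construct a nondecreasing, coin-independent sequence $b_j\in\{0,1\}$ and random variables $z_j$, with $b_0=z_0=0$, such that
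\begin{equation}\label{eq:grid}
b_j+\E z_j=Y_j,\qquad \sum_{j=1}^K\E z_j^2\le KW,\qquad 0\le z_j\le KW,
\end{equation}
where $1/K\le W=O(V_k)$.

For $k=1$, let $K=W=\lceil8M\rceil$. Query $\gamma_J$ for a uniform $J\in[K]$, and set $b_j=0$ and $z_j=K\,1(J=j)Y_j$.

For $k\ge2$, let $a=\lfloor(k+1)/3\rfloor\ge k/4$. Let $L$ be the least integer with $K:=a2^L\ge8M$, and put $W=(L+1)^2/a$. Since $2^L\le64M/k$, we have $W=O(V_k)$. Draw a uniform level $\ell\in\{0,\dots,L\}$, and then a uniform one of the $2^\ell$ dyadic intervals $(u,v]\subseteq(0,2^L]$ of length $2^{L-\ell}$. For each $s\in\{0,\dots,a-1\}$, query the grid points with indices $s2^L$, $s2^L+u$ and $s2^L+v$. As $Y_0=0$ needs no query, this takes at most $3a-1\le k$ queries.

Write $j=s2^L+j'$ with $1\le j'\le2^L$. The binary expansion of $j'$ partitions $(0,j']$ into dyadic intervals of decreasing lengths. Set $b_j=Y_{s2^L}$, and set
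\[
z_j=(L+1)2^\ell\,(Y_{s2^L+v}-Y_{s2^L+u})
\]
if $(u,v]$ belongs to this partition, and $z_j=0$ otherwise. Telescoping gives $b_j+\E z_j=Y_j$, and $z_j\le(L+1)2^L\le KW$. The sequence $Y$ jumps at most once, so at each level at most one pair of a block and an interval has a nonzero difference. That interval is used by at most $2^{L-\ell}$ values of $j'$. Hence
\[
\sum_j\E z_j^2\le\sum_{\ell=0}^L(L+1)2^\ell\,2^{L-\ell}=KW,
\]
which proves \eqref{eq:grid}.

We now extend to all thresholds. For $i\in G_j$, set
\[
b(i)=b_j,\qquad z(i)=z_j,\qquad r(i)=b_j+z_j-b_{j-1}-z_{j-1}.
\]
For a grid point $i$, let $b(i)$ and $z(i)$ be the averages of $b_j$ and $z_j$ over $\{j:\gamma_j=i\}$, and let $r(i)=0$.

Condition (S1) holds because $Y_{j-1}\le y_x(i)\le Y_j$ on $G_j$. For (S2), all gaps are empty if $M=n$, and otherwise $\sum_ip(i)\E r(i)\le\frac2K\sum_j(Y_j-Y_{j-1})\le\eps/4$. Lemma~\ref{lem:grid} and convexity give
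\[
\sum_ip(i)\E z(i)^2\le\Big(\frac2K+\frac4K\Big)KW=6W,\qquad
\sum_ip(i)\E r(i)^2\le\frac2K\cdot3(1+2KW)\le18W .
\]
So (S3) holds with $V=24W$. Finally, $|z(i)|,|r(i)|\le2KW\le32W/\eps$, which gives (S4).
\end{proof}

\begin{remark}
For $k=2$ the scheme uses only $Y_v-Y_u$, which is one interval query. Rounding $[0,1]$ to $O(1/\eps)$ points therefore learns the empirical distribution in L\'evy distance from $O(\log^3(2/\eps)/\eps^2)$ interval queries. For i.i.d.\ samples, the Dvoretzky--Kiefer--Wolfowitz inequality transfers this to the population, improving the CDF bound of \cite[Theorem 3.2]{DLS} by a logarithmic factor.
\end{remark}

\subsection{Lower Bounds}

Every factor in $V_k\log(n)/\eps^2$ is necessary, even for the median alone.

\begin{theorem}[Adaptive Lower Bound]\label{thm:lb}
There is an absolute $c_0>0$ such that, for $1\le k\le c_0M$, every median or CDF estimation algorithm has query complexity $\Omega(V_k\log(n)/\eps^2)$ against adaptive adversaries.
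\end{theorem}

\begin{proof}[Proof Sketch]
The adversary plays a phase of samples from a slightly perturbed distribution. It then draws a second sequence from the posterior given the transcript. The two sequences are exchangeable, so we obtain twins by varying which of them is called $X$.

A bump of height $\Theta(\eps)$ at a random location of the CDF can be shaped so that one round reveals only $O(\eps^2/V_k)$ information about it. After a phase of length $\tau\approx V_k/\eps^2$, the two sequences are therefore likely to satisfy $C_X(i)-C_{X'}(i)=\Omega(\eps\tau)$ at a constant fraction of the thresholds. The adversary keeps those thresholds and repeats. The discrepancies add up over $\Omega(\log n)$ phases, and Lemma~\ref{lem:twins} applies. If one phase needs polynomially many thresholds in $n$, there may be no room to repeat. In that case we run one phase that is $\Theta(\log n)$ times longer and show that one of its many blocks stays unresolved. The full proof is in Appendix~\ref{app:lb}.
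\end{proof}

\section{Oblivious Median Estimation}\label{sec:oblivious}

We now take $k=1$. Against an oblivious adversary, the $\eps$-good medians form an interval that does not depend on the algorithm's coins. We exploit this by minimizing a cumulative sum of CDF estimates. Only averages over intervals adjacent to two fixed endpoints then need to be accurate.

\subsection{Upper Bounds}

The algorithm \textsc{MedianEst} uses $K=\lceil16M\rceil$ and $\eta=1/K^2$, and starts from $D_0\equiv0$. In round $t$ it forms the grid of Lemma~\ref{lem:grid} for $p_t(i)\propto\exp(\eta D_{t-1}(i))$ and queries $\gamma_J$ for a uniform $J\in[K]$. Let $z_j=K\,1(J=j)1(x_t\le\gamma_j)$ and $z_0=0$. For $\gamma_{j-1}<i\le\gamma_j$, it sets
\[
u_t(i)=z_j,\qquad
l_t(i)=\begin{cases}z_{j-1}&i<\gamma_j,\\ z_j&i=\gamma_j,\end{cases}\qquad
D_t(i)=D_{t-1}(i)+u_t(i)-l_t(i).
\]
At time $T$ it returns a minimizer $\hat m\in[n+1]$ of
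\[
\Phi(m)=\sum_{i=1}^{m-1}\big(\bar u(i)-\tfrac12\big),\qquad\text{where }\bar u=\frac1T\sum_{t\le T}u_t .
\]

\begin{theorem}[Oblivious Upper Bound]\label{thm:obl-ub}
Against an oblivious adversary, the output of \textsc{MedianEst} at time $T$ fails to be $\eps$-good with probability at most $6(n/M)\exp(-\eps^2T/(68K))$. Its anytime query complexity is therefore $O(M\log(2n/M)/\eps^2)$.
\end{theorem}

\begin{proof}
Fix the sequence. Put $\kappa=\eps^2T/(68K)$ and $h=\lceil2n/K\rceil\le n/M$, and define $\bar l$ like $\bar u$. We may assume $\kappa\ge1$, since the bound is otherwise trivial. Writing $\E_t$ for expectation given the earlier rounds, we have $\E_tl_t(i)\le1(x_t\le i)\le\E_tu_t(i)$.

\emph{Step 1: bias.} We claim that
\begin{equation}\label{eq:bias}
\Pr\big[\max_iD_T(i)>\eps T/2\big]\le2he^{-\kappa}.
\end{equation}
If $M=n$, all gaps are empty and $D_T\equiv0$. Otherwise $16/\eps\le K\le17/\eps$. The increment $r_t=u_t-l_t$ satisfies $|r_t(i)|\le K$, $\E_tr_t(i)^2\le2K$ and $\sum_ip_t(i)\E_tr_t(i)\le2/K$. Let $\Psi_t=\sum_ie^{\eta D_t(i)}$. The bound $e^v\le1+v+v^2$ for $v\le1$ gives $\E_t\Psi_t\le(1+4/K^3)\Psi_{t-1}$. So $\Psi_te^{-4t/K^3}$ is a supermartingale started at $n$.

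Suppose that $D_T(i)>\eps T/2$, and let $t\le T$ be the last round with $r_t(i)\ne0$. In that round $i$ lay in a gap, so $p_t(i)\le2/K$ and
\[
e^{\eta\eps T/2}<e^{\eta D_t(i)}\le e^{1/K}p_t(i)\Psi_{t-1}\le3\Psi_{t-1}/K .
\]
By Ville's inequality, the probability that $\Psi$ becomes this large before time $T$ is at most
\[
\frac{3n}K\exp\Big(\frac{4T}{K^3}-\frac{\eps T}{2K^2}\Big)\le\frac{3n}K\exp\Big(-\frac{\eps T}{4K^2}\Big)\le2he^{-\kappa}.
\]

\emph{Step 2: interval averages.} Fix an interval $I\subseteq[n]$ of size $\ell$, and put $h'=\min\{h,\ell\}$. In each round at most one $z_j$ is nonzero, and it is used by at most $h$ thresholds in $u_t$ and at most $h$ in $l_t$. So each of $\sum_{i\in I}u_t(i)$ and $\sum_{i\in I}l_t(i)$ lies in $[0,Kh']$. Its conditional mean is at most $\ell$, and hence its conditional variance is at most $Kh'\ell$. By Freedman's inequality, each of the bounds
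\begin{equation}\label{eq:avg}
\sum_{i\in I}\bar l(i)\le\sum_{i\in I}\big(F_T(i)+\tfrac\eps2\big),\qquad
\sum_{i\in I}\bar u(i)\ge\sum_{i\in I}\big(F_T(i)-\tfrac\eps2\big)
\end{equation}
fails with probability at most $\exp(-\eps^2T\ell/(9Kh'))\le\exp(-\kappa\max\{1,\ell/h\})$. The sum of this quantity over all $\ell\ge1$ is at most $he^{-\kappa}+he^{-\kappa}/\kappa\le2he^{-\kappa}$.

\emph{Step 3: the minimizer.} The $\eps$-good medians form a nonempty, nonrandom interval $[A,B]$, with $F_T(i)<\frac12-\eps$ for $1\le i<A$ and $F_T(i)>\frac12+\eps$ for $B\le i\le n$. With probability at least $1-6he^{-\kappa}$, we have $\bar u\le\bar l+\eps/2$ everywhere, the first bound in \eqref{eq:avg} holds for all intervals ending at $A-1$, and the second holds for all intervals starting at $B$. On this event, for $m<A$,
\[
\Phi(A)-\Phi(m)\le\sum_{i=m}^{A-1}\big(F_T(i)+\eps-\tfrac12\big)<0,
\]
and for $m>B$,
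\[
\Phi(m)-\Phi(B)\ge\sum_{i=B}^{m-1}\big(F_T(i)-\tfrac\eps2-\tfrac12\big)>0 .
\]
Thus every minimizer of $\Phi$ lies in $[A,B]$.
\end{proof}

\subsection{Lower Bounds}

For the matching bound, we hide $\Theta(M)$ independent noisy searches in the first half of the sequence and let the second half select one of them.

\begin{theorem}[Oblivious Lower Bound]\label{thm:obl-lb}
For $k=1$ and $M$ larger than an absolute constant, every median estimation algorithm has query complexity $\Omega(M\log(2n/M)/\eps^2)$ against oblivious adversaries.
\end{theorem}

\begin{proof}
Put $\rho=8\eps$, $a=\lfloor M/16\rfloor$, $N=\lfloor(n-1)/a\rfloor\ge14n/M$ and $\tau=\lfloor a\log(N)/(16\rho^2)\rfloor$. Take $a$ consecutive blocks of $N$ points in $\{2,\dots,n\}$, and independently choose a uniform point $\theta_s$ in each block $s$. The first $\tau$ samples are i.i.d., with mass $1/4$ at $1$, mass $\rho$ at each $\theta_s$, and the remaining mass, at least $1/4$, at $n+1$. Let $c_s=\frac14+(s-1)\rho$. For an independent uniform $s\in[a]$, the next $\tau$ samples are $\lfloor(c_s+\rho/2)\tau\rfloor$ copies of $n+1$ followed by ones. This adversary is oblivious.

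For large $M$ we have $\tau\eps^2\ge5$. By Chebyshev's inequality, with probability at least $0.9$ both $|F_\tau(\theta_s-1)-c_s|\le\eps$ and $|F_\tau(\theta_s)-c_s-\rho|\le\eps$. Then
\[
F_{2\tau}(\theta_s)\ge\tfrac12+\tfrac32\eps,\qquad
F_{2\tau}(\theta_s-1)\le\tfrac12-\tfrac32\eps+\tfrac1{2\tau}<\tfrac12-\eps,
\]
so $\theta_s$ is the only $\eps$-good median.

Let $H$ be the transcript of the first half. A query in block $j$ returns a Bernoulli variable with mean $c_j$ or $c_j+\rho$. Its conditional mutual information with $\theta$ is thus at most $\rho^2/(c_j(1-c_j))\le16\rho^2/3$. Other queries carry no information. By independence and the chain rule,
\[
\sum_{j=1}^aI(\theta_j;H)\le I(\theta;H)\le\tfrac13a\log N .
\]
Given $s$, the output is a randomized function of $H$. Fano's inequality, averaged over $s$, gives $\Pr[\hat m=\theta_s]\le\frac13+\frac{\log2}{\log N}<0.6$. The success probability at horizon $2\tau$ is therefore below $0.7$.
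\end{proof}

\section{Generalizations and Future Work}\label{sec:general}

\subsection{Multivariate CDFs}

Lemma~\ref{lem:scheme} does not use the order on $I$. We can therefore let samples lie in $[n+1]^d$ and thresholds in $I=[n]^d$, reading $x\le q$ coordinatewise in both the feedback and the definition of $F_T$. Let $L$ be the least nonnegative integer with $\binom{L+d}d2^{-L}\le\eps/4$, and put $Q=\binom{L+d}d$. Then $L=O(d+\log(1/\eps))$, and minimality gives $2^L\le8Q/\eps$.

\begin{theorem}\label{thm:multi}
Against adaptive adversaries, $d$-dimensional CDF estimation has anytime query complexity $O(4^dQ^3d\log(n)/\eps^3)$ for $k=1$, and $O(Q^2d\log(n)/\eps^2)$ for $k=2^d$.
\end{theorem}

\begin{proof}
Given $p$, we build a tree of triples $(R,A,c)$, where $R$ is a box of samples and $A$ is a set of thresholds. We maintain that $x_e\le i_e$ whenever $x\in R$, $i\in A$ and $e<c$. The root is $([n]^d,[n]^d,1)$. A node is an \emph{exact} leaf if $c=d+1$, and otherwise a \emph{residual} leaf if $p(A)\le2^{-L}$. At any other node, let $\mu$ be a $p$-weighted median of $i_c$ over $A$, and create the children
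\begin{gather*}
(R\cap\{x_c\le\mu\},\,A\cap\{i_c<\mu\},\,c),\qquad
(R\cap\{x_c>\mu\},\,A\cap\{i_c>\mu\},\,c),\\
(R\cap\{x_c\le\mu\},\,A\cap\{i_c\ge\mu\},\,c+1).
\end{gather*}
The products $R\times A$ of the children are disjoint and cover all pairs of the parent with $x_c\le i_c$. Hence
\begin{equation}\label{eq:sandwich}
\sum_{\text{exact leaves}}1(x\in R,\,i\in A)\le1(x\le i)\le\sum_{\text{all leaves}}1(x\in R,\,i\in A).
\end{equation}

Call a step to one of the first two children a \emph{halving}, since it at least halves $p(A)$, and a step to the third an \emph{advance}. A fixed $x$ or $i$ belongs to at most one of the first two children, so the nodes containing it have distinct words of halvings and advances. An internal node has fewer than $L$ halvings and fewer than $d$ advances, and there are $Q-1$ such words. So each $x$ and each $i$ lies in at most $Q-1$ internal nodes and at most $Q$ leaves. Internal nodes have $p(A)>2^{-L}$, so there are at most $Q2^L$ of them. The number $N$ of leaves is thus at most $3Q2^L\le24Q^2/\eps$.

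By inclusion--exclusion, $1(x\in R)$ is a signed sum of $2^d$ terms, each either zero or a comparison with a corner of $R$. For $k=1$, choose a uniform leaf and a uniform term, and let $\xi$ be $N2^d$ times that signed term. Set $b=0$. Set $(z,r)=(\xi1_A,0)$ for an exact leaf and $(z,r)=(0,\xi1_A)$ for a residual one. Then \eqref{eq:sandwich} gives (S1), and (S2) holds because $Q2^{-L}\le\eps/4$. The sum in (S3) is at most $N4^d\sum_{\text{leaves}}p(A)\le N4^dQ$. So this is a $V$-scheme with $V=24\cdot4^dQ^3/\eps$.

For $k=2^d$, choose a leaf with probability $\pi\ge\frac12(p(A)/Q+1/N)$, query all its corners, and use $\xi=1(x\in R)/\pi$. The sum in (S3) is at most $2Q^2$, and $|\xi|\le2N$, so $V=12Q^2$ suffices. In both cases Lemma~\ref{lem:scheme} finishes the proof.
\end{proof}

Fixing all but one coordinate of the samples to $1$ recovers the univariate problem. So for fixed $d$ and $n\ge1/\eps$, Theorem~\ref{thm:lb} shows that both bounds are optimal up to powers of $\log(1/\eps)$.

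\subsection{Remaining Regimes}

We have not determined the oblivious complexity for $k\ge2$, or the behavior for $k>c_0M$, where deterministic algorithms eventually become possible \cite{OGKG}. In dimension $d$, it would be interesting to find the exponent of $1/\eps$ for budgets strictly between $1$ and $2^d$.

\appendix

\section{Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:scheme}]
Let $\eta=\eps/(20V)$ and $S_0\equiv0$. In round $t$, run the scheme on $p_t(i)\propto e^{\eta S_{t-1}(i)}$ to obtain $b_t,z_t,r_t$, and set
\[
g_t=r_t+2\eta(z_t^2+r_t^2),\qquad S_t=S_{t-1}+g_t .
\]
The estimate is $\hat F_T=\frac1T\sum_t(b_t+z_t)$, clipped to $[0,1]$. Let $\E_t$ denote expectation given the past and $x_t$. The scheme's coins in round $t$ are independent of both. Write $s_t=\eta^2(z_t^2+r_t^2)$. By (S4), $\eta|z_t|,\eta|r_t|\le1/5$ and $s_t\le2/25$.

First we bound $S_T$. We have $\eta g_t=\eta r_t+2s_t\le1$ and $(\eta g_t)^2\le2s_t+8s_t^2\le3s_t$, so $e^{\eta g_t}\le1+\eta r_t+5s_t$. By (S2) and (S3),
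\[
\sum_ip_t(i)\E_te^{\eta g_t(i)}\le1+\eta\eps/4+5\eta^2V=1+\eta\eps/2 .
\]
Thus $\E\sum_ie^{\eta S_T(i)}\le|I|e^{\eta\eps T/2}$. By Markov's inequality, $\max_iS_T(i)\le3\eps T/4$ except with probability $|I|e^{-\eta\eps T/4}$.

Next we show that $S_T$ bounds the error. Fix a threshold $i$, which we suppress, and a sign $\sigma$. The variable $U=\eta(\sigma z_t-r_t)$ has $|U|\le2/5$ and $U^2\le2s_t$. Since $e^{U-U^2}\le1+U$ for $U\ge-1/2$, (S1) gives
\[
\E_te^{\eta[\sigma(b_t+z_t-y_{x_t})-g_t]}
=e^{\eta\sigma(b_t-y_{x_t})}\,\E_te^{U-2s_t}
\le e^{\eta\sigma(b_t-y_{x_t})+\E_tU}\le1 .
\]
Iterating and applying Markov's inequality, $\sigma\sum_t(b_t+z_t-y_{x_t})\le S_T+\eps T/4$ except with probability $e^{-\eta\eps T/4}$. A union bound over $i$ and $\sigma$ completes the proof, since $\eta\eps/4=\eps^2/(80V)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $p'(i)=(p(i)+1/n)/2$, let $P$ be its CDF, and put $\gamma_j=\min\{i:P(i)\ge j/K\}$ for $j\in[K]$. Then $p'(G_j)<1/K$, which gives both bounds on gaps. A point $i$ occurs once for each multiple of $1/K$ in $(P(i-1),P(i)]$. If it occurs $\mu\ge1$ times, then $p(i)\le2p'(i)\le2(\mu+1)/K\le4\mu/K$.
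\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twins}]
Run the twins against an algorithm with horizon $2T$. Let $i$ be the least maximizer of $C_X-C_{X'}$. Both twins continue with $\lfloor(C_X(i)+C_{X'}(i))/2\rfloor$ copies of $n+1$, followed by ones. This continuation is a function of $(X,X')$, so $(X,X',\hat m)$ has the same law under both.

On the stated event, the completion of $X$ has $F_{2T}(i)\ge\frac12+\frac54\eps$, so its good medians are at most $i$. The completion of $X'$ has $F_{2T}(i)\le\frac12-\frac54\eps+\frac1{4T}<\frac12-\eps$, so its good medians exceed $i$. The two failure probabilities thus sum to more than $1/2$, and one of them exceeds $1/4$.
\end{proof}

\section{Adaptive Median Estimation Lower Bound}\label{app:lb}

We prove Theorem~\ref{thm:lb} through four claims about a single phase. Put $\rho=64\eps$ and $m=8aw$, where
\[
\begin{array}{llll}
a=\lfloor2^{-18}M\rfloor,&w=1,&\nu=m&\text{if }k=1,\\[2pt]
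a=k,&w=\lfloor(M/k)^{1/4}\rfloor,&\nu=\log^2(1+w)/k&\text{if }k\ge2 .
\end{array}
\]
For small enough $c_0$ we have $\nu=\Theta(V_k)$ and
\[
m\le n,\qquad w\le n^{1/4},\qquad k\rho\le1,\qquad mw\rho\le2^{-9}.
\]
(For $k\ge2$, the last bound follows from $mw\rho\le2^9\sqrt{k/M}$.) Moreover, $n$ and $k\nu$ exceed any prescribed constant once $c_0$ is small enough. We use this freely below.

\paragraph{The prior.}
Divide $[m]$ into $2a$ consecutive blocks of length $4w$. Let $\mathcal P$ be the set of $\theta\in[-\frac1{8m},\frac1{8m}]^m$ that vanish at multiples of $4w$ and satisfy $\theta_{j+m/2}=-\theta_j$ for $j\le m/2$. Draw $\theta$ uniformly from $\mathcal P$, so that its free coordinates in the first $a$ blocks are independent and uniform. A \emph{phase} of length $\tau$ is a sequence $X$ of $\tau$ i.i.d.\ samples from the distribution on $[m+1]$ with CDF
\[
F_\theta(j)=\frac14+\frac j{2m}+\theta_j,\qquad j\in[m].
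\]

To play a phase on a set $S\subseteq[n]$ with $|S|\ge m$, take consecutive groups $S^1<\dots<S^m$ in $S$, each of size $\lfloor|S|/m\rfloor$. Play the value $j\le m$ as $\min S^j$ and the value $m+1$ as $n+1$. Every real threshold then acts as a threshold in $\{0,\dots,m\}$, and those in $S^j$ act as $j$.

Fix any query strategy for the phase. The \emph{record} $H$ is the transcript of the phase. When $k\ge2$, it also includes the comparison of every sample with all $2a$ multiples of $4w$. Let $P_\theta$ be its law given $\theta$.

\paragraph{The bumps.}
Call $i\le m/2$ \emph{central} if $(i\bmod4w)\in[w,3w)$. There are $m/4$ central indices. For each of them, define
\[
h^i_j=\rho\big(\varphi(j-i)-\varphi(j-i-m/2)\big),\qquad
\varphi(u)=\Big(1-\frac{\log(1+|u|)}{\log(1+w)}\Big)_+ .
\]
This is the classical logarithmic cutoff, with $\varphi(0)=1$ and support $|u|<w$. The vectors $\theta\pm h^i$ obey the linear constraints of $\mathcal P$. They may leave $\mathcal P$, but they still define distributions in which every atom has mass at least $\frac1{4m}-\rho\ge\frac1{8m}$ and the CDF lies in $[\frac14,\frac34]$ on $[m]$. Fewer than $2w$ free coordinates move, each by at most $\rho$. So for either sign,
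\begin{equation}\label{eq:prior}
d_{\mathrm{TV}}(\theta\pm h^i,\theta)=\Pr[\theta\pm h^i\notin\mathcal P]\le8mw\rho\le2^{-6}.
\end{equation}

\begin{claim}\label{cl:kl}
For each $\theta\in\mathcal P$ and each sign $\sigma$, the average of $\KL(P_\theta\|P_{\theta+\sigma h^i})$ over central $i$ is at most $2^{13}\tau\rho^2/\nu$.
\end{claim}

\begin{proof}
The chain rule writes the divergence as a sum of one-round divergences averaged under $P_\theta$, and this law does not depend on $i$. It therefore suffices to bound the average over $i$ for one fixed set of queries. We bound KL divergence by $\chi^2$ divergence.

For $k=1$, a query $j$ contributes at most $\frac{16}3(h^i_j)^2$. Since $\sum_i(h^i_j)^2\le\rho^2$, the average is at most $22\rho^2/m$.

For $k\ge2$, put $\Lambda=\log(1+w)$. For integers $u$ and $\ell\ge1$, we have $|\varphi(u+\ell)-\varphi(u)|\le\log(1+\ell/v)/\Lambda$, where $v=1+\min\{|u|,|u+\ell|\}$. Each $v$ arises from at most four values of $u$, so
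\[
\sum_{u\in\mathbb Z}\big(\varphi(u+\ell)-\varphi(u)\big)^2
\le\frac4{\Lambda^2}\int_0^\infty\log^2(1+\ell/v)\,dv=\frac{4\pi^2\ell}{3\Lambda^2}\le\frac{14\ell}{\Lambda^2}.
\]
One round of the record reveals which of at most $3k+1\le4k$ intervals contains the sample. An interval $(u,u+\ell]$ has shifted mass at least $\ell/(8m)$, so it contributes at most $8m(h^i_{u+\ell}-h^i_u)^2/\ell$ to the $\chi^2$ divergence. Here $h^i_0=h^i_{m+1}=0$, in agreement with the formula for $h^i$. The average of this contribution over central $i$ is at most
\[
\frac4m\cdot\frac{8m}\ell\cdot4\rho^2\cdot\frac{14\ell}{\Lambda^2}=\frac{1792\rho^2}{\Lambda^2}.
\]
Summing over intervals and rounds proves the claim.
\end{proof}

Next we pass from parameters to empirical counts. For $k=1$, put $N(j)=C_X(j)-\tau F_\theta(j)$. For $k\ge2$, let $N(j)$ be this quantity minus its value at the right endpoint of the block of $j$. Define $N'$ in the same way from a second pair $(\theta',X')$, and write $\Delta(j)=C_X(j)-C_{X'}(j)$.

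\begin{claim}\label{cl:noise}
Suppose that $(\theta,X)$ and $(\theta',X')$ are exchangeable given $H$. Then for all $j\in[m]$,
\[
\Delta(j)=\tau(\theta_j-\theta'_j)+N(j)-N'(j).
\]
Each of $|N(j)|$ and $|N'(j)|$ exceeds $\rho\tau/16$ with probability at most $2\exp(-k\rho^2\tau/768)$.
\end{claim}

\begin{proof}
The identity is immediate for $k=1$. For $k\ge2$, both parameters vanish at block endpoints, and both sequences have the same counts there because $H$ determines those counts. Given $\theta$, the variable $N(j)$ is, up to sign, a centered binomial with variance at most $\tau/k$. For $k\ge2$ this is because the relevant interval has mass at most $4w\cdot\frac3{4m}\le1/k$. Freedman's inequality and $\rho\le1/k$ give the tail bound, and $N'$ has the same law as $N$.
\end{proof}

Call the pair $(X,X')$ \emph{split} if $\Delta(j)\ge16\eps\tau$ for at least $m/8$ indices and $\Delta(j)\le-16\eps\tau$ for at least $m/8$ indices. This property is symmetric in $X$ and $X'$.

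\begin{claim}[Short Phase]\label{cl:short}
Let $\tau=\lfloor2^{-20}\nu/\rho^2\rfloor$. After the phase, one can sample $X'$ so that $X$ and $X'$ are exchangeable given $H$, the pair is split with probability at least $1/2$, and otherwise $X'=X$.
\end{claim}

\begin{proof}
Draw $(\theta',X')$ independently from the conditional law of $(\theta,X)$ given $H$. Fix a central $i$ and let $Z_i=\theta_i-\theta_i'$. Consider three pairs of a parameter and a record:
\[
(\theta+h^i,H),\qquad(\theta+h^i,\tilde H),\qquad(\theta,H),
\]
where $H\sim P_\theta$ and $\tilde H\sim P_{\theta+h^i}$. By Pinsker's inequality, the first two are within total variation distance $(\frac12\E_\theta\KL(P_\theta\|P_{\theta+h^i}))^{1/2}$. The last two are within $2^{-6}$ by \eqref{eq:prior}. Now draw $\theta'$ from the posterior given the record, and subtract $\theta'_i$ from coordinate $i$ of the parameter. This maps the first pair to $Z_i+\rho$ and the third to $Z_i$, and it cannot increase total variation distance. Also,
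\[
\Pr[|Z_i|<\rho/2]\le\Pr[Z_i\le\rho/2]-\Pr[Z_i+\rho\le\rho/2]\le d_{\mathrm{TV}}(Z_i,Z_i+\rho).
\]
By Claim~\ref{cl:kl} and Jensen's inequality, the average of this probability over central $i$ is at most $2^{-4}+2^{-6}<1/8$.

Call $i$ \emph{bad} if $|Z_i|<\rho/2$, or if $|N|$ or $|N'|$ exceeds $\rho\tau/16$ at $i$ or at $i+m/2$. Since $k\rho^2\tau\ge2^{-21}k\nu$ is large, Claim~\ref{cl:noise} shows that the expected fraction of bad indices is at most $1/4$. So with probability at least $1/2$, at least $m/8$ central indices are not bad. For each of them, $\Delta(i)$ and $\Delta(i+m/2)$ have opposite signs and magnitude at least $3\rho\tau/8\ge16\eps\tau$. The pair is then split.

Finally, replace $X'$ by $X$ whenever the pair is not split. That event is symmetric, so exchangeability is preserved.
\end{proof}

\begin{claim}[Long Phase]\label{cl:long}
Suppose that $a\ge n^{1/4}$, and let $\tau=\lfloor2^{-20}\nu\log(a)/\rho^2\rfloor$. After the phase, one can sample $X'$ so that $X$ and $X'$ are exchangeable given $H$, and $\max_j\Delta(j)\ge5\eps\tau$ with probability at least $0.6$.
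\end{claim}

\begin{proof}
Up to a factor that does not depend on $\theta$, the likelihood $P_\theta(H)$ is the product over rounds of the mass of the interval known to contain the sample. Each such mass depends on the free coordinates of at most one block. For $k=1$ it involves at most one coordinate, and for $k\ge2$ the interval does not cross a block endpoint. Hence the first $a$ blocks of $\theta$ are independent given $H$.

We make one Metropolis move in each block $s\in[a]$, independently. Choose a uniform central index $i_s$ in the block and a uniform sign $\sigma_s$, and put
\[
\lambda_s=\log\frac{P_\theta(H)}{P_{\theta+\sigma_sh^{i_s}}(H)} .
\]
Reject if $\theta+\sigma_sh^{i_s}\notin\mathcal P$, and otherwise accept with probability $\min\{1,e^{-\lambda_s}\}$. Let $\theta'$ be $\theta$ plus all accepted bumps. The proposals are symmetric, so each move is reversible for the posterior of its block. Their product is then reversible for the whole posterior. Drawing $X'$ from the conditional law of the sequence given $(\theta',H)$ makes $(\theta,X)$ and $(\theta',X')$ exchangeable given $H$.

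Claim~\ref{cl:kl} gives $\E\sum_s\lambda_s\le2^{-7}a\log a$. Also $\E(-\lambda_s)_+\le\E e^{-\lambda_s}=1$. Hence $\E\sum_s(\lambda_s)_+\le a\beta$, where $\beta=1+2^{-7}\log a$. By Markov's inequality, with probability at least $0.9$, at most $a/2$ blocks have $\lambda_s>20\beta$. By \eqref{eq:prior}, with probability at least $15/16$, at most $a/4$ proposals leave $\mathcal P$. When both events occur, at least $a/4$ blocks accept independently, each with probability at least $e^{-20\beta}\ge e^{-20}a^{-1/2}$. Some block therefore accepts with probability at least
\[
0.8-\exp(-e^{-20}\sqrt a/4)\ge0.7 .
\]

If block $s$ accepts, then $\theta_j-\theta_j'=\rho$ for one $j\in\{i_s,i_s+m/2\}$. Since $m\le a^4$ and $k\nu$ is large, Claim~\ref{cl:noise} bounds all $|N(j)|$ and $|N'(j)|$ by $\rho\tau/16$, except with probability $4a^4\exp(-2^{-21}k\nu\log(a)/768)\le0.1$. So with probability at least $0.6$, some $j$ has $\Delta(j)\ge7\rho\tau/8\ge5\eps\tau$.
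\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
It suffices to treat medians. We build twins phase by phase. Both adversaries play a phase on the current set $S$, initially $[n]$, and then sample a second sequence as in Claim~\ref{cl:short} or~\ref{cl:long}. The first adversary appends the played sequence to $X$ and the sampled one to $X'$. The second does the reverse. Both update $S$ by the same function of $(X,X')$. Given the past, the algorithm is some query strategy for the current phase. By exchangeability and induction over phases, the two adversaries are twins. For either phase length, $\eps\tau\ge2^{-27}\nu/\rho\ge2^{-27}k\nu>1$, as Lemma~\ref{lem:twins} requires.

If $a\ge n^{1/4}$, play one long phase. Claim~\ref{cl:long} and Lemma~\ref{lem:twins} give the lower bound $2\tau=\Omega(\nu\log(n)/\eps^2)$.

If $a<n^{1/4}$, then $m\le8\sqrt n$. Play $R=\lfloor\log_{16}(n/m)\rfloor=\Omega(\log n)$ short phases. After a split phase, replace $S$ by the union of the groups $S^j$ with $\Delta(j)\ge16\eps\tau$. The new set has size at least $\frac m8\lfloor|S|/m\rfloor\ge|S|/16$. After any other phase, keep $S$. Thus $|S|\ge m$ throughout.

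A threshold in the final set gains at least $16\eps\tau$ in $C_X-C_{X'}$ from each split phase, and exactly zero from every other phase. Each phase is split with conditional probability at least $1/2$, so the number of split phases stochastically dominates a $\mathrm{Binomial}(R,1/2)$ variable. As $R$ is large, this number is at least $R/3$ with probability greater than $1/2$. The discrepancy is then at least $5\eps R\tau$, and Lemma~\ref{lem:twins} gives the lower bound $2R\tau=\Omega(\nu\log(n)/\eps^2)$. Since $\nu=\Theta(V_k)$, the theorem follows.
\end{proof}

\end{document}
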